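\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amssymb,amsmath}
\usepackage[noadjust]{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\T}{\textsf{T}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{\LARGE \bf Lifted Margin Optimization for Robust Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Support vector machines and their average margin variants optimize those statistics of the margin that lead to convex programs. The fraction of points that survive an attack is not such a statistic. In this paper, we show that a convex program can nevertheless optimize it almost exactly, once the classifier is allowed to be nonlinear. For every linearly separable distribution in $\R^d$, we compute a classifier with error at most $\eps$ whose robust error at radius $(1-\nu)\gamma$ is at most $(1+\alpha)\mathrm{OPT}+\eps$, where $\mathrm{OPT}$ is the least robust error of a separating hyperplane at radius $\gamma$. The running time is $d^{O(\log(2/\alpha)/\nu)}\poly(1/\eps)$, however small $\gamma$ is. The method also optimizes any weighted combination of radii. For arbitrarily labeled data in the unit ball, its exponent is linear in $1/(\nu\gamma)$, where the best previous exponent is quadratic. We finish with two hardness results: the guarantee for separable data is NP-hard to achieve with a linear classifier, and the factor $1/\nu$ in the exponent is necessary for statistical query algorithms with any kind of output.
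\end{abstract}

\section{INTRODUCTION}

A deployed classifier faces attacks of many sizes, so its quality is best described by its robustness curve, which is its error as a function of the attack radius \cite{gopfert}. The curve starts at the ordinary error, and lowering one part of it may raise another \cite{tsipras}.

Olfat and Aswani \cite{olfat} argued that much of the observed conflict comes from the training method. The support vector machine (SVM) looks only at points near the boundary, so they added the average margin of all points to its objective. The program stays convex. On one separable distribution, they proved that it lowers the curve at radius zero and on two ranges of radii, and raises it on another range. This leaves a basic question: on an arbitrary distribution, how good a robustness curve can a tractable method attain?

Here, we show that it can essentially attain every curve that a separating hyperplane attains. The question is nontrivial because a hyperplane that separates the data may still have small margin on many points, and choosing which points to protect is a combinatorial problem.

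Our contributions are as follows. First, we give a semidefinite program, which we call lifted margin (LM) optimization, that matches the best linear classifier on any weighted combination of radii. It loses a factor $1+\alpha$ in error and an amount $\eta$ in radius. Its size is $d^{O(k)}$, with $k$ of order $(1+(R+D)/\eta)\log(2/\alpha)$, where $R$ is the largest radius and $D$ bounds how far the competitor's mistakes lie from its boundary. Second, we derive two consequences. For separable data we obtain a polynomial-time approximation scheme for robust error that also has vanishing ordinary error. For bounded data with arbitrary labels, we reduce the best known exponent from quadratic to linear in the inverse radius. Third, we prove that a nonlinear output is necessary, and that the dependence on $(R+D)/\eta$ cannot be improved by statistical query algorithms.

\subsection{Robust Linear Classifiers}

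Adversarial training of the linear SVM is a convex program \cite{xu}. Efficient learning is possible when some hyperplane has zero robust error, and a version of this survives random label noise \cite{mgds}. Beyond such cases, convex margin losses are not calibrated for robust error \cite{bao}. On separable data, minimizing the hinge loss over separating hyperplanes gives robust error $\mathrm{OPT}/\nu$ at radius $(1-\nu)\gamma$, by Markov's inequality. That factor diverges as $\nu\to0$.

The closest earlier result is due to Diakonikolas, Kane and Manurangsi \cite{dkm}, following \cite{bds}. For data in the unit ball, they find a linear classifier with robust error $(1+\alpha)\mathrm{OPT}+\eps$ at radius $(1-\nu)\gamma$. For fixed $\alpha$, the time is $2^{O(1/(\nu\gamma)^2)}\poly(d/\eps)$ for $\ell_2$ attacks and $d^{O(1/(\nu\gamma)^2)}\poly(1/\eps)$ for $\ell_\infty$ attacks. They also show, under the gap exponential time hypothesis, that the $\ell_\infty$ exponent $1/\gamma^2$ is essentially optimal for linear outputs. We get below that barrier with a nonlinear output, and on separable data we remove $\gamma$ from the running time altogether.

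\subsection{Robust Nonlinear Classifiers}

Nonlinear outputs are known to help for ordinary error. Polynomial regression followed by a threshold was introduced in \cite{kkms}, and polynomial approximations of the step function are used for large-margin hyperplanes in \cite{sss,birnbaum}. These methods do not control the polynomial near the data, so they give no robustness. Robust variants are studied for log-concave inputs in \cite{lv}; see also \cite{lmv}. The optimal sample complexity of robust learning was recently found in \cite{montasser,hs}, by learners that call an oracle for minimizing empirical robust error. Semidefinite certificates of robustness appear in \cite{rsl,adv}, and computational barriers for specially designed classes in \cite{blpr}.

We borrow the threshold rounding and the parity reduction from \cite{kkms}, the idea of convexifying by an extra level variable from computer vision \cite{ishikawa,pock}, and sum-of-squares constraints on derivatives from shape-constrained regression \cite{curmei}. The new observation is that a single such constraint certifies robustness at all points and radii, yet admits an accurate polynomial step function of every linear classifier.

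\subsection{Outline}

Section \ref{sec:setup} fixes notation. Section \ref{sec:method} develops LM optimization, proves its guarantee, and specializes it to the setting of the SVM. Section \ref{sec:hard} contains the hardness results.

\section{NOTATION AND SETUP}\label{sec:setup}

The data are $n$ independent draws of $(x,y)\in\R^d\times\{-1,+1\}$ from an arbitrary distribution, with $d\geq2$. We write $\Prb_n$ for the empirical distribution, $t_+=\max(t,0)$, and $\sign(t)=+1$ for $t>0$ and $-1$ otherwise. Attacks are measured in a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. The robust error of a classifier $h$ at radius $e\geq0$ is
\[
\cL(h,e)=\Prb\big(h(x+\Delta)\neq y\text{ for some }\|\Delta\|\leq e\big),
\]
and its ordinary error is $\cL(h)=\cL(h,0)$.

A \emph{linear score} is a function $f(x)=x^\T\beta+b$ with $\|\beta\|_*\leq1$, and its margin distribution is $K(f,e)=\Prb(yf(x)<e)$. A \emph{linear classifier} is $h=\sign(f)$ with $\|\beta\|_*=1$. An attack of size $e$ can then lower $yf$ by exactly $e$, so
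\begin{equation}\label{eq:KL}
K(f,e)\leq\cL(h,e).
\end{equation}
We say that $f$, or $h$, has \emph{depth at most $D$} if $yf(x)\geq-D$ almost surely. The distribution is \emph{separable} if $\cL(h)=0$ for some linear classifier. Every such classifier has depth $0$.

We assume that the norm has a semidefinite representation. This means that there are linear maps $A,B$ on symmetric $m\times m$ matrices, with $m=\poly(d)$, such that
\begin{equation}\label{eq:cone}
\{(w,t):\|w\|_*\leq t\}=\{B(M):M\succeq0,\ A(M)=0\}.
\end{equation}
For $\ell_2$ attacks, $M$ ranges over the matrices $\left(\begin{smallmatrix}t&w^\T\\ w&tI\end{smallmatrix}\right)$. For $\ell_\infty$ attacks, take $M=\mathrm{diag}(a,a',c)$, $w=a-a'$ and $t=c+\sum_i(a_i+a_i')$. Every fixed rational $\ell_p$ norm has such a representation \cite{btn}. As is customary for sum-of-squares methods, we count finding a near-optimal feasible point of a semidefinite program as polynomial time, and we do not track bit complexity.

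We use one standard statistical fact \cite{ab}. Consider the sets $\{(x,y):P_y(x)\leq0\}$, where $P_{+1},P_{-1}$ are polynomials of degree at most $k$. They are defined by a vector space of functions of dimension at most $2(d+1)^k$, which therefore bounds their VC dimension. Hence there is a universal constant $C$ such that, if
\begin{equation}\label{eq:n}
n\geq C\big((d+1)^k+\log(1/\delta)\big)/\zeta^2,
\end{equation}
then with probability at least $1-\delta$ we have
\begin{equation}\label{eq:vc}
|\Prb(S)-\Prb_n(S)|\leq\zeta
\end{equation}
for all these sets $S$ and their complements.

\section{A NEW CONVEX PROGRAM}\label{sec:method}

Suppose two linear scores have margins $0$ and $e$ at some point. Their average has margin $e/2$ there, so it loses the point at radius $e$, whereas a random choice between the two scores keeps it half of the time. Averaging scores thus destroys the information that robust error depends on. This is the obstacle for convex programs over linear scores.

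We average a different object. Represent $f$ by the function $\sign(f(x)-r)$ of both the input $x$ and a level $r$. The margin distribution is a linear functional of this representation. The property that makes margins meaningful, namely that moving $x$ by $\Delta$ has no more effect than moving $r$ by $\|\Delta\|$, is preserved by averaging. We will impose this property on a polynomial $\Phi(x,r)$.

Such a polynomial can imitate the step only on a bounded range. Outside that range, however, a monotone polynomial overshoots in the direction of the predicted label, which is harmless at correctly classified points. So the degree is governed by the radius and by the depth of the mistakes, and the size of the data plays no role.

\subsection{Lifted Margin Bound}

Let $k$ be odd, and let $v(x,r)$ be the vector of all monomials of degree at most $(k-1)/2$ in the $d+1$ variables $(x,r)$. Define $\cC_k$ to be the set of polynomials $\Phi(x,r)$ of degree at most $k$ for which there is a matrix $Q\succeq0$ such that, identically in $(x,r)$,
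\begin{equation}\label{eq:Ck}
\begin{gathered}
(\nabla_x\Phi,\,-\partial_r\Phi)=B(M),\qquad A(M)=0,\\
\text{where }M=(v\otimes I_m)^\T Q\,(v\otimes I_m).
\end{gathered}
\end{equation}
These are linear equations in $Q$ and the coefficients of $\Phi$. Thus membership in $\cC_k$ is a semidefinite constraint of size $d^{O(k)}$.

Given $\Phi\in\cC_k$, a number $\sigma>0$, a function $h_0:\R^d\to\{-1,0,+1\}$ and a threshold $\tau\in(-1,1)$, define the classifier
\begin{equation}\label{eq:h}
h_\tau(x)=\sign\big(\Phi(x,-\sigma h_0(x))-\tau\big).
\end{equation}
The function $h_0$ will be an accurate classifier that decides the close cases. It need not be robust.

\begin{lemma}\label{lem:sound}
For all $(x,y)$ and $e\geq0$:

(i) If $y\Phi(x,y(e+\sigma))>y\tau$, then $h_\tau(x+\Delta)=y$ whenever $\|\Delta\|\leq e$.

(ii) If $h_0(x)=y$ and $y\Phi(x,-y\sigma)\geq1$, then $h_\tau(x)=y$.
\end{lemma}

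\begin{proof}
The matrix $M$ in (\ref{eq:Ck}) is positive semidefinite at every point. By (\ref{eq:cone}), $\|\nabla_x\Phi\|_*\leq-\partial_r\Phi$ everywhere. Integrating along a line segment gives
\begin{equation}\label{eq:mono}
\Phi(x',r')\geq\Phi(x,r)\quad\text{whenever }r-r'\geq\|x-x'\|.
\end{equation}
Let $r'=-\sigma h_0(x+\Delta)\in[-\sigma,\sigma]$. If $y=+1$, then (\ref{eq:mono}) gives $\Phi(x+\Delta,r')\geq\Phi(x,e+\sigma)>\tau$. If $y=-1$, it gives $\Phi(x+\Delta,r')\leq\Phi(x,-e-\sigma)<\tau$. This proves (i). Under the hypotheses of (ii), $y\Phi(x,-\sigma h_0(x))\geq1>y\tau$, which proves (ii).
\end{proof}

Part (i) lets us certify any point by evaluating one polynomial. To show that $\cC_k$ is rich enough, we need a step function whose derivative is a square. We obtain it by integrating a Jackson-type kernel.

\begin{lemma}\label{lem:step}
Let $0<\sigma\leq T$ and $\alpha\in(0,1]$. There is an odd polynomial $q$ of degree $k=O((T/\sigma)\log(2/\alpha))$ such that $q'$ is the square of a polynomial, $q(\sigma)=1$, and $q(T)\leq1+2\alpha$.
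\end{lemma}

\begin{proof}
By rescaling, assume $T=1$. Choose an odd integer $l\in[4/\sigma,4/\sigma+2]$ and let $j=\lceil\log_4(2/\alpha)\rceil$. With $T_l$ the Chebyshev polynomial, $p(t)=(T_l(t)/(lt))^j$ is an even polynomial. Set
\[
q(t)=\int_0^tp^2\Big/\int_0^\sigma p^2.
\]
This is odd, has degree $2j(l-1)+1$, and satisfies $q(\sigma)=1$.

For $0<t\leq1/l$, let $\phi=\arcsin t$, so that $lt\leq l\phi\leq\pi/2$. Then $|T_l(t)|=\sin(l\phi)\geq lt/2$. Since $1/l\leq\sigma$, this gives $\int_0^\sigma p^2\geq4^{-j}/l$. Since $|T_l|\leq1$ on $[0,1]$ and $l\sigma\geq4$, we also have
\[
\int_\sigma^1p^2\leq\int_\sigma^\infty(lt)^{-2j}\,dt\leq4^{1-2j}/l.
\]
Hence $q(1)\leq1+4^{1-j}\leq1+2\alpha$.
\end{proof}

Define the \emph{lifted hinge loss} at radius $e$ by
\[
\ell_e(\Phi;x,y)=\tfrac12\big(1-y\Phi(x,y(e+\sigma))\big)_+ .
\]
It is convex in $\Phi$. The next lemma shows that, on lifted linear scores, it overestimates the margin distribution by a factor of only $1+\alpha$.

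\begin{lemma}\label{lem:complete}
Let $R,D\geq0$, and take $q$ and $k$ from Lemma \ref{lem:step} with $T=R+D+\sigma$. For every linear score $f$, the polynomial $\Phi_f(x,r)=q(f(x)-r)$ lies in $\cC_k$. If $yf(x)\geq-D$ and $e\in[0,R]$, then
\begin{equation}\label{eq:complete}
\ell_e(\Phi_f;x,y)\leq(1+\alpha)\,\mathbf{1}\big(yf(x)<e+2\sigma\big).
\end{equation}
If $yf(x)\geq0$, then $y\Phi_f(x,-y\sigma)\geq1$.
\end{lemma}

\begin{proof}
By (\ref{eq:cone}), there is $M_0\succeq0$ with $B(M_0)=(\beta,1)$ and $A(M_0)=0$. Since $q'$ is a square, $q'(f(x)-r)=(c^\T v(x,r))^2$ for some vector $c$. Take $Q=cc^\T\otimes M_0$. Then $M=q'(f(x)-r)M_0$, and
\[
(\nabla_x\Phi_f,-\partial_r\Phi_f)=q'(f(x)-r)\,(\beta,1)=B(M).
\]
So (\ref{eq:Ck}) holds.

As $q$ is odd, $y\Phi_f(x,yr)=q(yf(x)-r)$ for all $r$. Recall that $q$ is increasing on all of $\R$, and take $r=e+\sigma$. If $yf(x)\geq e+2\sigma$, the value is at least $q(\sigma)=1$ and the loss is zero. Otherwise the value is at least $q(-T)\geq-1-2\alpha$, and the loss is at most $1+\alpha$. Taking $r=-\sigma$ gives the last claim.
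\end{proof}

\subsection{Lifted Margin Optimization}

Fix radii $e_1,\ldots,e_J\in[0,R]$ and a tolerance $\eta>0$. Set $\sigma=\eta/2$, take $k$ from Lemma \ref{lem:complete}, and write $\bar\ell_j(\Phi)=\frac1n\sum_{i=1}^n\ell_{e_j}(\Phi;x_i,y_i)$. For weights $\mu_j\geq0$ that sum to one, the LM program is
\begin{equation}\label{eq:lm}
\min_{\Phi\in\cC_k}\ \textstyle\sum_{j=1}^J\mu_j\,\bar\ell_j(\Phi).
\end{equation}
If we are given a target curve $\rho_1,\ldots,\rho_J$ in place of weights, we solve
\begin{equation}\label{eq:lm2}
\min_{\Phi\in\cC_k}\ \max_j\ \big(\bar\ell_j(\Phi)-(1+\alpha)\rho_j\big).
\end{equation}
Both are semidefinite programs.

In general we use (\ref{eq:h}) with $h_0=0$. In the \emph{separable case}, by which we mean that the distribution is separable and $D=0$, we make two changes. We add the linear constraints
\begin{equation}\label{eq:hard}
y_i\Phi(x_i,-y_i\sigma)\geq1,\quad\text{for }i=1,\ldots,n,
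\end{equation}
and we take $h_0=\sign(f_0)$, where $f_0$ is any affine function with $y_if_0(x_i)>0$ for all $i$. The hard-margin SVM is one choice.

\begin{theorem}\label{thm:main}
Let $R,D\geq0$, $\eta>0$ and $\alpha,\eps,\delta\in(0,1)$. The degree satisfies
\[
k=O\Big(\Big(1+\frac{R+D}{\eta}\Big)\log\frac2\alpha\Big).
\]
For every distribution, with $n=O(((d+1)^k+\log(1/\delta))/\eps^2)$ samples and in time $\poly(d^k,n,J)$, the following hold with probability at least $1-\delta$.

(a) Program (\ref{eq:lm}) yields a classifier $\hat h=h_\tau$ such that, for every linear score $f$ of depth at most $D$,
\[
\sum_j\mu_j\,\cL(\hat h,e_j)\leq(1+\alpha)\sum_j\mu_j\,K(f,e_j+\eta)+\eps.
\]

(b) Suppose some linear score $f$ of depth at most $D$ has $K(f,e_j+\eta)\leq\rho_j$ for all $j$. Then program (\ref{eq:lm2}), with $\tau$ uniform on $(-1,1)$, yields
\[
\E_\tau\,\cL(h_\tau,e_j)\leq(1+\alpha)\rho_j+\eps\quad\text{for all }j.
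\]

(c) In the separable case, both programs also yield $\cL(h_\tau)\leq\eps$ for every $\tau\in(-1,1)$.
\end{theorem}

\begin{proof}
The bound on $k$ follows from $T/\sigma=1+2(R+D)/\eta$. Let $\zeta=\eps/4$, choose $n$ by (\ref{eq:n}), and assume that (\ref{eq:vc}) holds. Also assume that the sample lies in the support of the distribution, which is almost sure. By continuity, every score of depth at most $D$ then satisfies $y_if(x_i)\geq-D$ for all $i$.

For such a score, Lemma \ref{lem:complete} shows that $\Phi_f$ is feasible, including for (\ref{eq:hard}) when $D=0$. By (\ref{eq:complete}) and (\ref{eq:vc}),
\begin{equation}\label{eq:step1}
\bar\ell_j(\Phi_f)\leq(1+\alpha)K(f,e_j+\eta)+2\zeta.
\end{equation}

Let $\hat\Phi$ be a feasible point whose objective is within $\zeta$ of the infimum, and define
\[
S_{j,\tau}=\{(x,y):y\hat\Phi(x,y(e_j+\sigma))\leq y\tau\}.
\]
Lemma \ref{lem:sound}(i) and (\ref{eq:vc}) give, for all $j$ and $\tau$,
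\begin{equation}\label{eq:step2}
\cL(h_\tau,e_j)\leq\Prb(S_{j,\tau})\leq\Prb_n(S_{j,\tau})+\zeta.
\end{equation}
If $\tau$ is uniform on $(-1,1)$, then so is $y\tau$. A fixed point $(x,y)$ therefore lies in $S_{j,\tau}$ with probability $\min(1,\ell_{e_j}(\hat\Phi;x,y))$, and so
\begin{equation}\label{eq:step3}
\E_\tau\,\Prb_n(S_{j,\tau})\leq\bar\ell_j(\hat\Phi).
\end{equation}

For (a), choose $\tau\in(-1,1)$ to minimize $\sum_j\mu_j\Prb_n(S_{j,\tau})$. This is a step function with at most $nJ$ breakpoints, and its minimum is at most its mean. By (\ref{eq:step2}) and (\ref{eq:step3}),
\[
\textstyle\sum_j\mu_j\cL(h_\tau,e_j)\leq\sum_j\mu_j\bar\ell_j(\hat\Phi)+\zeta\leq\sum_j\mu_j\bar\ell_j(\Phi_f)+2\zeta.
\]
Now apply (\ref{eq:step1}).

For (b), inequality (\ref{eq:step1}) shows that the value of (\ref{eq:lm2}) is at most $2\zeta$. Thus $\bar\ell_j(\hat\Phi)\leq(1+\alpha)\rho_j+3\zeta$ for all $j$. Now apply (\ref{eq:step2}) and (\ref{eq:step3}).

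For (c), Lemma \ref{lem:sound}(ii) shows that $h_\tau$ can err only where $yf_0(x)\leq0$ or $y\hat\Phi(x,-y\sigma)<1$. Neither set contains a sample point, so each has probability at most $\zeta$ by (\ref{eq:vc}).
\end{proof}

By (\ref{eq:KL}), the margin distribution $K$ in the theorem may be replaced by the robust error of any linear classifier of depth at most $D$. In part (b), the threshold is drawn once and is known to the attacker. Two curves may cross, as they do in \cite{olfat}, so there need not be a best one. Part (b) says that whichever attainable curve we ask for, we get it.

\subsection{Special Case of SVM}

We first consider separable data, which is the setting of the hard-margin SVM. The corollaries below hold with probability at least $1-\delta$, and we suppress factors polynomial in $\log(1/\delta)$.

\begin{corollary}\label{cor:sep}
Let $\gamma>0$ and $\nu,\alpha,\eps\in(0,1)$. For every separable distribution, LM optimization runs in time $d^{O(\log(2/\alpha)/\nu)}\poly(1/\eps)$ and returns $\hat h$ with $\cL(\hat h)\leq\eps$ and
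\[
\cL(\hat h,(1-\nu)\gamma)\leq(1+\alpha)\inf_h\cL(h,\gamma)+\eps,
\]
where $h$ ranges over linear classifiers with $\cL(h)=0$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} with $D=0$, $J=1$, $e_1=R=(1-\nu)\gamma$ and $\eta=\nu\gamma$.
\end{proof}

The data here may be unbounded and may come arbitrarily close to every separating hyperplane. Also, $\eps$ does not enter the exponent, so the ordinary error can be made inverse polynomially small.

Next we return to the average margin. For a general classifier, let $r_h(x,y)=\inf\{\|\Delta\|:h(x+\Delta)\neq y\}$. Its average margin, capped at $R>0$ and normalized, is
\[
\mathrm{AM}_R(h)=\frac{\E\min(r_h,R)}{R}=1-\frac1R\int_0^R\cL(h,e)\,de.
\]

\begin{corollary}
Let $\eps\in(0,1/2)$. In time $d^{O((1+D/R)\log(1/\eps)/\eps)}$, LM optimization returns $\hat h$ with $\mathrm{AM}_R(\hat h)\geq\mathrm{AM}_R(h)-4\eps$ for every linear classifier $h$ of depth at most $D$.
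\end{corollary}

\begin{proof}
Take $J=\lceil1/\eps\rceil$, $\eta=R/J$, $e_j=j\eta$, $\mu_j=1/J$ and $\alpha=\eps$. Robust error is nondecreasing in the radius and lies in $[0,1]$, so
\begin{align*}
1-\mathrm{AM}_R(\hat h)&\leq\textstyle\frac1J\sum_{j=1}^J\cL(\hat h,j\eta)\\
&\leq\textstyle\frac1J\sum_{j=2}^{J+1}\cL(h,j\eta)+2\eps\\
&\leq\textstyle\frac1J\sum_{j=0}^{J-1}\cL(h,j\eta)+4\eps.
\end{align*}
The last average is at most $1-\mathrm{AM}_R(h)$.
\end{proof}

Finally, we drop separability and consider the setting of \cite{dkm}.

\begin{corollary}\label{cor:agn}
Suppose $\|x\|\leq1$ almost surely, with arbitrary labels. Let $\gamma,\nu,\alpha,\eps\in(0,1)$ and $\kappa=\log(2/\alpha)/(\nu\gamma)$. In time $d^{O(\kappa)}\poly(1/\eps)$, we can compute $\hat h$ with
\[
\cL(\hat h,(1-\nu)\gamma)\leq(1+\alpha)\inf_fK(f,\gamma)+\eps,
\]
where $f$ ranges over linear scores with $b=0$. For $\ell_2$ attacks, time $\poly(d/\delta)\cdot(2/(\eps\nu\gamma))^{O(\kappa)}$ also suffices.
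\end{corollary}

\begin{proof}
All these scores have depth at most $1$. Apply Theorem \ref{thm:main} with $D=1$, $e_1=R=(1-\nu)\gamma$ and $\eta=\nu\gamma$.

For $\ell_2$ attacks, let $d'=\lceil32/(\eps\eta^2)\rceil$. We may assume $d>d'$. Estimate $\Sigma=\E xx^\T$ by the empirical mean $\hat\Sigma$ of $\lceil2d'^2/\delta\rceil$ separate samples. The expected squared Frobenius error is at most $\delta/(2d'^2)$, so $\|\hat\Sigma-\Sigma\|_F\leq1/d'$ with probability at least $1-\delta/2$.

Let $\Pi$ project orthogonally onto the top $d'$ eigenvectors of $\hat\Sigma$. The other eigenvalues are at most $1/d'$, because the trace is at most $1$. Hence $\E(x^\T(\beta-\Pi\beta))^2\leq2/d'$ for all $\|\beta\|_2\leq1$. By Markov's inequality, replacing $\beta$ with $\Pi\beta$ changes the margin by more than $\eta/2$ with probability at most $\eps/4$. Now apply Theorem \ref{thm:main} to the $d'$-dimensional data $(\Pi x,y)$, with parameters $\eta/2$, $\eps/2$ and $\delta/2$. Since $\Pi$ does not lengthen attacks, $x\mapsto\hat h(\Pi x)$ has the claimed robust error.
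\end{proof}

For $\ell_\infty$ attacks, this replaces the exponent $1/(\nu\gamma)^2$ of \cite{dkm} by $1/(\nu\gamma)$. It does the same for $\ell_2$ attacks, up to a logarithm, when $\eps$ is fixed.

\section{HARDNESS RESULTS}\label{sec:hard}

LM optimization has two costs compared with the SVM: its output is nonlinear, and its degree grows as the tolerance shrinks. We show that each is necessary.

\subsection{Linear Outputs}

We use the theorem of \cite{ds} that minimum vertex cover is NP-hard to approximate within a factor of $1.36$.

\begin{proposition}\label{prop:np}
Consider $\ell_p$ attacks with $p\in\{1,2,\infty\}$. Unless $\mathrm{NP}=\mathrm{RP}$, no $\poly(d,1/\eps)$-time algorithm that outputs a linear classifier achieves, with probability $2/3$, the guarantee of Corollary \ref{cor:sep} for $\gamma=4$, $\nu=1/4$ and $\alpha=1/3$.
\end{proposition}

\begin{proof}
Take a graph with $N$ vertices whose smallest vertex cover has size $c\geq1$. Let $\Lambda=200N$, and let $z_0,\ldots,z_N$ be the standard basis of $\R^{N+1}$. To each vertex $i$ assign the point $\Lambda z_i$, and to each edge $ij$ assign the point $4.3z_0-\Lambda(z_i+z_j)$. For each of these points $x$, the distribution contains both $(x,+1)$ and $(-x,-1)$. The edge examples share mass $1/\Lambda$ equally, and the vertex examples share the rest equally. Set $\eps=1/(2\Lambda N^2)$, which is less than the mass of any example.

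Fix a smallest cover. Let $t_i=0.1$ on it and $t_i=4.1$ off it, and let $\beta$ be $z_0+\sum_it_iz_i/\Lambda$ divided by its dual norm $Z$. Then $Z\leq1.0205$. All margins are positive, because $t_i+t_j\leq4.2$ on edges. Vertices off the cover have margin $4.1/Z>4$. So the corresponding classifier $h$ has $\cL(h)=0$ and $\cL(h,4)\leq(1-1/\Lambda)c/N+1/\Lambda$.

Now let $\hat h=\sign(x^\T\hat\beta+b)$, with $\|\hat\beta\|_*=1$, satisfy the guarantee, and put $s_i=\Lambda\hat\beta_i$. Since $\cL(\hat h)\leq\eps$, every example is classified correctly. Using $\hat\beta_0\leq1$, we get
\[
s_i\geq|b|\ \text{ for all }i,\qquad s_i+s_j+|b|\leq4.3\ \text{ on edges}.
\]
In particular $|b|\leq4.3/3$. Let $W=\{i:s_i+|b|<3\}$. If an edge had no endpoint in $W$, then $6\leq s_i+s_j+2|b|\leq4.3+4.3/3$, which is false. So $W$ is a vertex cover.

Both examples of each vertex in $W$ can be attacked at radius $3$. Therefore
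\[
\Big(1-\frac1\Lambda\Big)\frac{|W|}N\leq\frac43\Big(\Big(1-\frac1\Lambda\Big)\frac cN+\frac1\Lambda\Big)+\eps,
\]
which gives $|W|\leq\frac43c+0.012\leq1.35c$. We have approximated vertex cover within $1.35$ in randomized polynomial time.
\end{proof}

For these parameters, LM optimization runs in polynomial time. So, unless $\mathrm{NP}=\mathrm{RP}$, no tractable regularizer or loss for the linear SVM can match it on all separable distributions. This includes average margin regularization and adversarial training.

\subsection{Arbitrary Outputs}

A \emph{statistical query} algorithm accesses the data only by submitting functions $\varphi(x,y)\in[-1,1]$ and receiving $\E\varphi$ up to an additive error $t$. The next proof combines the reduction from parities to majorities in \cite{kkms} with the counting argument of \cite{bfj}. The additional idea is to write the label into an extra coordinate, which makes the data separable but which the attacker can erase.

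\begin{theorem}\label{thm:sq}
Consider $\ell_p$ attacks in $\R^{d+1}$, for any $p\in[1,\infty]$. Let $s\leq d$ be odd, let $2s\eta<R+D$, and let $\alpha,\eps\leq1/(20\sqrt s)$. Suppose a statistical query algorithm makes $N$ queries with error $t$ and, for every distribution, outputs with probability at least $2/3$ a classifier $\hat h$ of any form such that
\[
\cL(\hat h,R)\leq(1+\alpha)\cL(h,R+\eta)+\eps
\]
for all linear classifiers $h$ of depth at most $D$. Then
\[
\frac{N}{4t^2}\geq\frac23\binom ds-9s.
\]
When $D=0$, this holds even if the algorithm is only required to work for separable distributions.
\end{theorem}

\begin{proof}
Fix $V\subseteq\{1,\ldots,d\}$ of size $s$. Draw $u$ uniformly from $\{-1,+1\}^d$, and let $y$ equal $\chi_V(u)=\prod_{i\in V}u_i$ with probability $3/4$ and $-\chi_V(u)$ otherwise. Set
\[
x=(\Lambda u,\ yR),\qquad\text{with }\Lambda=4s(R+\eta).
\]

We first exhibit a good linear classifier. Let $U=(-1)^{(s-1)/2}\sum_{i\in V}u_i$, which is an odd integer. The function $f(x)=(x_{d+1}+2\eta U)/Z$ is linear in $x$. Choose $Z$ so that its coefficient vector has dual norm one; then $1\leq Z\leq1+2s\eta/\Lambda$. Its margin is
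\[
yf(x)=(R+2\eta\,yU)/Z.
\]
Since $|U|\leq s$, the margin always exceeds $-D$. So $h=\sign(f)$ has depth at most $D$, and it has zero error if $D=0$. Since $(R+\eta)Z\leq R+3\eta/2$, the margin exceeds $R+\eta$ whenever $yU>0$.

To compute $\E[\sign(U)\chi_V]$, average over one coordinate of $V$. The result is $1$ if the other $s-1$ coordinates sum to zero, and $0$ otherwise. Hence
\[
\E[\sign(U)\chi_V]=2^{1-s}\binom{s-1}{(s-1)/2}\geq\frac1{\sqrt{2s}}.
\]
The label noise halves this correlation, so
\[
\cL(h,R+\eta)\leq\Prb(yU<0)\leq\frac12-\frac1{6\sqrt s}.
\]

A successful output therefore has $\cL(\hat h,R)\leq\frac12-\frac1{12\sqrt s}$. The point $(\Lambda u,0)$ is within distance $R$ of $x$. So $g(u)=\hat h(\Lambda u,0)$ predicts $y$ with at most this error, which means
\begin{equation}\label{eq:corr}
\E[g\chi_V]\geq1/(3\sqrt s).
\end{equation}

It remains to count. View a query as a function of $(u,y)$, and write it as $\varphi_0(u)+y\varphi_1(u)$, where $|\varphi_1|\leq1$. Its mean is $\E\varphi_0+\frac12\E[\varphi_1\chi_V]$. By Parseval's identity, $\E\varphi_0$ is a valid answer for all but at most $1/(4t^2)$ sets $V$. Let the oracle give this answer whenever it is valid.

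Fix the random bits of the algorithm, and consider the run in which every answer is $\E\varphi_0$. This is the actual run for all but $N/(4t^2)$ sets $V$. By Parseval's identity again, its output satisfies (\ref{eq:corr}) for at most $9s$ sets. So the algorithm succeeds for at most $N/(4t^2)+9s$ sets. Averaging over the random bits completes the proof.
\end{proof}

Take $s$ to be the largest odd integer below $(R+D)/(2\eta)$, and suppose $d\geq s^2$ and $\alpha=\eps=1/(20\sqrt s)$. The lower bound is then $d^{\Omega(s)}$, while Theorem \ref{thm:main} gives $d^{O(s\log(2s))}$. In the setting of Corollary \ref{cor:sep}, $s$ is of order $1/\nu$ for small $\nu$.

The reduction leading to (\ref{eq:corr}) is not specific to statistical queries. Any algorithm with this guarantee learns to predict $s$-sparse parities with noise, a problem for which all known algorithms take time $d^{\Omega(s)}$; see \cite{valiant}.

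\section{CONCLUSION}

We have shown that adding one level variable turns the optimization of robust error into a convex problem, up to an arbitrarily small loss in error and radius. On separable data, any robustness curve of a separating hyperplane can be approached in polynomial time while the ordinary error vanishes. In this sense the aim of \cite{olfat}, to gain accuracy and robustness together from a convex program, can be met on every separable distribution. It cannot be met efficiently by linear classifiers unless $\mathrm{NP}=\mathrm{RP}$.

Several questions remain. Our upper and lower bounds on the exponent differ by the factor $\log(2/\alpha)$, and the lower bound needs $\alpha$ and $\eps$ to be of order $1/\sqrt s$. We do not know the right exponent for constant $\alpha$. Matching a whole curve at once uses a random threshold, and we do not know whether a deterministic classifier can do this efficiently. The degrees required by our analysis are also too large for direct use in high dimension, and we have run no experiments. Lemma \ref{lem:sound} needs only the monotonicity property (\ref{eq:mono}), so it would be interesting to train neural networks that have this property with the lifted hinge loss.

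\end{document}
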